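# The Best Rate of Gaussian Approximation for Spacing and Nearest Neighbor Estimates of a Density and a Hazard Rate

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the normalized deviation process of Van Ryzin's histogram type density estimate, and of the univariate $k$ nearest neighbor estimate, on a compact interval near which the density is positive and has a bounded derivative. Suppose that $\log n=o(k)$ and $k^{5/4}=o(n(\log n)^{1/4})$. We prove that under every coupling, with probability tending to one, any Gaussian process is at uniform distance at least a constant times $k^{-1/4}(\log n)^{3/4}$ from the deviation process. This is the order attained by Liu and Van Ryzin (1986), and we evaluate the error of their coupling exactly. Under somewhat stronger conditions on $k$, the best rate in $L^q$, $1\le q<\infty$, is $k^{-1/4}$. The same results hold for the associated hazard rate estimates.

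## I. Introduction

Let $X_1,\dots,X_n$ be a sample from a distribution function $F$ with density $f$. Write $Y_1<\dots<Y_n$ for the order statistics and $F_n$ for the empirical distribution function. For an integer $k=k_n$ we consider

$$f_n(x)=\frac{k}{nD_n(x)},\tag{1.1}$$

where $D_n(x)$ is the length of one of two random windows.

**(H)** The window is $[Y_{j+[\alpha k]-k},\,Y_{j+[\alpha k]}]$, where $j=nF_n(x)$ and $\alpha\in[0,1]$ is fixed. This gives the histogram type estimate of Van Ryzin (1973). If an index is out of range, $f_n(x)$ may be defined arbitrarily.

**(N)** The window is the shortest closed interval centered at $x$ that contains at least $k$ observations. This gives the nearest neighbor estimate of Loftsgaarden and Quesenberry (1965).

Liu and Van Ryzin (1986) found the limit law of the maximal deviation in case (H), following Bickel and Rosenblatt (1973) for kernel estimates and Mack (1982) for case (N). Their central step is a uniform Gaussian approximation of the deviation process with error $O(k^{-1/4}(\log n)^{3/4})$. This error is the source of their requirement $(\log n)^5=o(k)$. For invariance principles for nearest neighbor estimates see also Csörgő and Révész (1982).

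The error comes from a Bahadur representation (Watts, 1980), and one would expect a better coupling to remove it. If the window is replaced by a deterministic one of probability $k/n$, the theorem of Komlós, Major and Tusnády (1975) gives the error $O_P(k^{-1/2}\log n)$. For the quantile process, which also has a Bahadur remainder, a direct coupling recovers the Komlós–Major–Tusnády rate (Csörgő and Révész, 1978). The same is true for the quantile process of non-overlapping spacings (Bouzebda and Nessigha, arXiv:0807.3868).

We show that for (1.1) no better rate exists. Neither the power of $k$ nor the power of $\log n$ can be improved, whatever Gaussian process and whatever coupling are used.

The closest earlier lower bounds that we know are those of Deheuvels (1997, 1998). He proved that the Bahadur–Kiefer rate is optimal when the uniform quantile process is approximated, for all $n$ simultaneously, by a Kiefer process. That obstruction concerns the joint law over sample sizes and one particular Gaussian process. Ours is present at a single sample size and applies to every mean and covariance.

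The reason is as follows. Observations that enter the moving window on the right leave it later on the left. The small oscillations of $f_n$ are therefore repeated, with reversed sign, after a delay. The delay is itself a window length, so it is short where $f_n$ is too large and long where $f_n$ is too small. Reflecting the process reverses this relation, whereas a Gaussian law is invariant under reflection in its mean.

## II. Main Results

We assume throughout that $J$ is a compact interval of positive length and that, on an open interval containing $J$, $f'$ exists and is bounded and $0<m\le f\le M$. We also assume

$$\log n=o(k),\qquad k^{5/4}=o\big(n(\log n)^{1/4}\big).\tag{2.1}$$

These hypotheses are implied by those of Theorem 1 of Liu and Van Ryzin (1986).

Let $[x^-,x^+]$ be the deterministic counterpart of the window. It has probability $k/n$. In case (H) it satisfies $F(x^+)-F(x)=[\alpha k]/n$, and in case (N) it is centered at $x$. Put $\bar f_n(x)=k/(n(x^+-x^-))$ and

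$$\hat Q_n(x)=\sqrt k\,\frac{f_n(x)-\bar f_n(x)}{f(x)},\qquad Q_n(x)=\sqrt k\,\frac{f_n(x)-f(x)}{f(x)}.$$

Set $\sigma=1$ in case (H) and $\sigma=2^{-1/2}$ in case (N), and let

$$r_n=k^{-1/4}\big(\log(n^2/k)\big)^{3/4}\asymp k^{-1/4}(\log n)^{3/4}.$$

Below, a Gaussian process on $J$ may have any mean and covariance, depending on $n$, $k$ and $F$. Its joint law with the sample is arbitrary. It is taken to be separable when a supremum is formed and jointly measurable when an integral is formed.

**Theorem 1.** *Assume (2.1). For every sequence of Gaussian processes $G_n$ and every $\eta<\sqrt\sigma/(12\sqrt3)$,*

$$P\Big\{\sup_J|\hat Q_n-G_n|\le\eta\,r_n\Big\}\to0 .$$

Since $Q_n-\hat Q_n$ is deterministic, the same holds for $Q_n$.

To state the matching upper bound, let $B_n$ be the Brownian bridges of Proposition 1 below, and define

$$L_n(x)=\sqrt k\Big[\frac nk\big(F_n(x^+)-F_n(x^-)\big)-1\Big],\qquad G_n^0(x)=\sqrt{\frac nk}\,\big[B_n(F(x^+))-B_n(F(x^-))\big].$$

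In case (H) these are the processes ${}_2Q_n$ and, up to the rounding of $\alpha k$, ${}_4Q_n$ of Liu and Van Ryzin.

**Theorem 2.** *Assume (2.1). Then $r_n^{-1}\sup_J|\hat Q_n-L_n|$ and $r_n^{-1}\sup_J|\hat Q_n-G_n^0|$ both converge in probability to $(4/27)^{1/4}$.*

Thus no Gaussian approximation improves on $G_n^0$ by more than a factor 13 in case (H), or 16 in case (N). The limit law of the maximal deviation is on the scale $(\log n)^{-1/2}$. Since $(\log n)^{1/2}r_n\asymp((\log n)^5/k)^{1/4}$, the two theorems give the following.

**Corollary.** *Assume (2.1). There exist Gaussian processes $G_n$ with $(\log n)^{1/2}\sup_J|\hat Q_n-G_n|\to0$ in probability if and only if $(\log n)^5=o(k)$.*

The discrepancy is not confined to a few exceptional points of $J$.

**Theorem 3.** *Assume*

$$(\log n)^7=o(k),\qquad k^{5/4}(\log n)^{1/2}=o(n).\tag{2.2}$$

*There is a constant $\eta_1>0$ such that, for every sequence of Gaussian processes $G_n$,*

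$$P\Big\{\int_J|\hat Q_n-G_n|\,dx\le\eta_1k^{-1/4}\Big\}\to0 .$$

*On the other hand, $\big(\int_J|\hat Q_n-G_n^0|^q\,dx\big)^{1/q}=O_P(k^{-1/4})$ for every $1\le q<\infty$.*

## III. Proofs

We first replace $\hat Q_n$ by a difference of two values of a Brownian motion at randomly displaced times. We then show that this process is far from all of its reflections. Finally, we show that any non-negligible part of a Gaussian law is close to one of its own reflections.

Write

$$h=k/n,\qquad \epsilon=k^{-1/2},\qquad u=\big(\log(n^2/k)\big)^{1/2},\qquad \delta=\epsilon u,\qquad r=r_n=u\delta^{1/2}.$$

By (2.1), $u^2\asymp\log n$, $\delta\to0$ and $h=o(\delta^{1/2})$. All $O_P$ and $o_P$ terms are uniform in the free variables, and "w.h.p." means with probability tending to one. We use two known results.

**Proposition 1** (Komlós, Major and Tusnády, 1975). *The sample and a Brownian bridge $B_n$ can be constructed on one space so that*
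$$\sup_x\big|\sqrt n(F_n(x)-F(x))-B_n(F(x))\big|=O_P(n^{-1/2}\log n).$$

**Proposition 2** (Anderson, 1955; Borell, 1975; see Ledoux and Talagrand, 1991). *Let $G=T\xi$, where $\xi$ is a standard normal vector and $T$ is a matrix. Let $K$ be the image under $T$ of the Euclidean unit ball, and let $\Phi$ be the standard normal distribution function.*

*(i) If $\mathcal A$ is a Borel set with $P(G\in\mathcal A)\ge p$, then $P(G\in\mathcal A+sK)\ge\Phi(\Phi^{-1}(p)+s)$ for $s\ge0$.*

*(ii) If $C$ is closed, convex and symmetric, then $P(G\in C+v)\le P(G\in C)$ for all $v$, and $P(G\in C+v)\ge e^{-s^2/2}P(G\in C)$ for $v\in sK$.*

We also use two elementary facts about $N\to\infty$ normal variables. If they are centered with variances at most $v^2$, their largest absolute value is at most $(1+o_P(1))v\sqrt{2\log N}$. If they are independent with variances at least $v^2$, it is at least $(1-o_P(1))v\sqrt{2\log N}$, uniformly in their means.

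Enlarging the space of Proposition 1, write $h^{-1/2}B_n(hs)=W(s)-\zeta s$ for $0\le s\le 1/h$. Here $W$ is a two-sided standard Brownian motion and $\zeta=hW(1/h)=O_P(h^{1/2})$. A union bound over a grid of mesh $n^{-2}$, with the reflection principle, gives a constant $C$ such that w.h.p.

$$|W(s)-W(s')|\le Cu\,\max(|s-s'|,n^{-2})^{1/2}\quad\text{for all } s,s'\in[0,n].\tag{3.1}$$

In particular, *changing an argument of $W$ by $o_P(\delta)$ changes its value by $o_P(r)$.*

In case (N) put $\alpha=1/2$, and in both cases put $\beta=1-\alpha$. We change the variable from $x$ to

$$t=F(x)/h\quad\text{in case (H)},\qquad t=\big(F(x^+)+F(x^-)\big)/(2h)\quad\text{in case (N)}.$$

In case (N), implicit differentiation shows that $h\,dt/dx$ is the harmonic mean of $f(x^+)$ and $f(x^-)$. So in both cases $m\le h\,dt/dx\le M$, and $J$ is mapped onto an interval $I$ of length $|I|\asymp n/k$. We regard processes on $J$ as processes on $I$.

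Let $Z(t)=W(t+\alpha)-W(t-\beta)$, and set

$$\begin{aligned}&a(t)=W(t+\alpha)-W(t),\quad b(t)=W(t)-W(t-\beta)&&\text{in case (H)},\\ &a(t)=b(t)=Z(t)/2&&\text{in case (N)}.\end{aligned}$$

Define

$$V(t)=W\big(t+\alpha-\epsilon a(t)\big)-W\big(t-\beta+\epsilon b(t)\big).$$

By (3.1), $a,b,Z=O_P(u)$ and $V-Z=O_P(r)$ on $I$. Representations by iterated Gaussian processes are familiar in Bahadur–Kiefer theory (Deheuvels, 2000). The one we need is the following.

**Lemma 1.** *Let $\rho=u(\delta^{3/4}+\epsilon^{1/2}h^{1/4}+h)$. Then*

$$\hat Q_n=V-\zeta+O_P(\rho),\qquad L_n=Z-\zeta+O_P(\rho),\qquad G_n^0=Z-\zeta+O_P(\rho).$$

*Moreover $\rho=o(r)$ under (2.1), and $\rho=o(\epsilon^{1/2})$ under (2.2).*

*Proof.* The last sentence follows directly from the definitions. Let $\Gamma(s)=k^{-1}\#\{i:F(X_i)\le hs\}$. By Proposition 1 and (3.1), for $s,s'\in[0,1/h]$ with $|s'-s|\le4$,

$$\Gamma(s')-\Gamma(s)=s'-s+\epsilon\big[W(s')-W(s)-\zeta(s'-s)\big]+O_P(\delta^2)=s'-s+O_P(\delta).\tag{3.2}$$

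The points $F(x^+)/h$ and $F(x^-)/h$ equal $t+\alpha$ and $t-\beta$ up to $O(1/k)$, and they differ by exactly 1. This gives the statements about $L_n$ and $G_n^0$.

Let $ht^-$ and $ht^+$ be the values of $F$ at the ends of the random window. Then $\Gamma(t^+)-\Gamma(t^-)=1+O(1/k)$. By (3.2) and the monotonicity of $\Gamma$, w.h.p. both $t^\pm$ are within 2 of $F(x)/h$ for all $x\in J$. Hence $t^+-t^-=1+O_P(\delta)$.

In case (H) we also have $\Gamma(t^+)-\Gamma(t)=\alpha+O(1/k)$. In case (N) the random and deterministic windows have the same center, and $f=f(x)(1+O(h))$ on both. So each of $t^+-(t+\frac12)$ and $(t-\frac12)-t^-$ equals $\frac12(t^+-t^--1)+O_P(h\delta)$. In both cases it follows that

$$t^+=t+\alpha+O_P(\delta),\qquad t^-=t-\beta+O_P(\delta).$$

Substitute these into the Brownian term of (3.2) and use (3.1). With $\rho_0=\delta^{3/2}+\epsilon h^{1/2}$, we obtain

$$t^+=t+\alpha-\epsilon a(t)+O_P(\rho_0),\qquad t^-=t-\beta+\epsilon b(t)+O_P(\rho_0).$$

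One more substitution gives

$$\epsilon^{-1}(1-t^++t^-)=V(t)-\zeta+O_P(u\rho_0^{1/2}).\tag{3.3}$$

The derivative of $F^{-1}$ equals $f(x)^{-1}(1+O(h))$ on the relevant range. Therefore

$$D_n(x)-(x^+-x^-)=\frac h{f(x)}\big[t^+-t^--1+O_P(h\delta)\big],$$

and both lengths equal $hf(x)^{-1}(1+O_P(h+\delta))$. Thus $\hat Q_n=\epsilon^{-1}(1-t^++t^-)+O_P(uh+u\delta)$, and (3.3) completes the proof. ∎

We next separate the increments of $W$ that determine the displacements from those that are affected by them. Let $t_0$ be the left end of $I$, and put $\ell=[|I|/5]-2$ and $\tau=\min(\delta^{1/2},u\delta)$. Let

$$\mathcal T=\{t_0+5j+i\tau:\ 1\le j\le\ell,\ 0\le i\le 1/(4\tau)\},$$

where $i$ and $j$ are integers. Points with the same $j$ form a *block*. We have $\tau\to0$ and $\tau/\delta\to\infty$. Since $n/\sqrt k=e^{u^2/2}$, and $k^5=o(n^4\log n)$ by (2.1),

$$\log|\mathcal T|\sim u^2/2,\qquad \liminf u^{-2}\log\ell\ge1/6.\tag{3.4}$$

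Let $\mathcal S$ be the union of the intervals of radius $11\delta$ centered at $t-\beta$, $t+\alpha$ and $t+1+\alpha$, for $t\in\mathcal T$. These intervals are disjoint for large $n$. Let $\mathcal F$ be the $\sigma$-field generated by the white noise $dW$ outside $\mathcal S$. For a Wiener integral $\chi=\int\phi\,dW$, write $\chi^\circ=\int_{\mathcal S^c}\phi\,dW$.

The delay described in the introduction is governed by $c(t)=a(t)+b(t+1)$, which has variance $\sigma^2$. For a function $w$ on $I$, set

$$c_t(w)=w(t+\beta)\quad\text{in case (H)},\qquad c_t(w)=\tfrac12\big(w(t)+w(t+1)\big)\quad\text{in case (N)}.$$

Then $c(t)=c_t(Z)$.

Each of $a(t),b(t),c(t)$ is a Wiener integral with $|\phi|\le1$, supported in an interval of length at most 2. Such an interval meets $\mathcal S$ in measure $O(\delta/\tau)=o(1)$. By (3.4), for $t\in\mathcal T\cup(\mathcal T+1)$,

$$a(t)-a^\circ(t)=o_P(u),\qquad b(t)-b^\circ(t)=o_P(u),\qquad c_t(V)-c^\circ(t)=o_P(u).\tag{3.5}$$

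The event $\Omega_0\in\mathcal F$ on which $|a^\circ(t)|,|b^\circ(t)|,|c^\circ(t)|\le2u$ for all these $t$ holds w.h.p. For these $t$ and $|s|\le9\delta$, (3.1) shows that $a(t+s)-a(t)$ and $b(t+s)-b(t)$ are $o_P(u)$. Hence

$$V(t+s)=W\big(t+\alpha+s-\epsilon a^\circ(t)\big)-W\big(t-\beta+s+\epsilon b^\circ(t)\big)+o_P(r).\tag{3.6}$$

On $\Omega_0$ the two arguments on the right are $\mathcal F$-measurable and lie in $\mathcal S$, where the white noise is independent of $\mathcal F$.

**Lemma 2.** *Let $(\chi_t,v)$ be either $(c^\circ(t),\sigma)$ or $(Z^\circ(t),1)$, and fix $0<\theta<3^{-1/2}$. Uniformly in the constants $z_t$, w.h.p. at least $\exp\{(1-\theta^2-o(1))u^2/2\}$ points $t\in\mathcal T$ satisfy $|\chi_t-z_t|\ge\theta vu+1$.*

*Proof.* The variance of $\chi_t$ tends to $v^2$ uniformly. So each point qualifies with probability at least $\pi_n=\exp\{-(\theta^2+o(1))u^2/2\}$, whatever $z_t$ is. Let $N$ be the number of qualifying points. The contributions of different blocks are independent, and each is at most $|\mathcal T|/\ell$. Hence

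$$\frac{\operatorname{Var}N}{(EN)^2}\le\frac{|\mathcal T|}{\ell\,EN}\le\frac1{\ell\pi_n},$$

which tends to zero by (3.4). Chebyshev's inequality gives $N\ge|\mathcal T|\pi_n/2$ w.h.p. ∎

Put $d=2\sigma\delta/3$ and $\gamma=(\sigma/27)^{1/2}$, so that $2d=36\gamma^2\delta$. For $t\in\mathcal T$ and integers $y$ with $|y|\le8u$, define

$$\Delta_{t,y}(w)=\big[w(t+d)-w(t)\big]+\big[w(t+1-\epsilon y+d)-w(t+1-\epsilon y)\big].$$

This adds two short increments of $w$ taken at the lag $1-\epsilon y$. Introduce the seminorm

$$\|w\|=\max_{t,y}\,\max\big\{|c_t(w)|/u,\ |\Delta_{t,y}(w)|/r\big\}.$$

For $0<\kappa\le1$, let $\mathcal A(\kappa,\lambda)$ be the set of $w$ such that, for every $t\in\mathcal T$,

$$|c_t(w)|\le(3-\kappa)u,\qquad\text{and}\qquad|\Delta_{t,y}(w)|\le\lambda r\ \text{ whenever }|y-c_t(w)|\le\kappa u .$$

These definitions involve the values of $w$ at only finitely many points of $I$. If $|c_t(v)|\le\kappa'u$ and $|\Delta_{t,y}(v)|\le\lambda'r$ for all $t,y$, where $\kappa'<\kappa$, then the triangle inequality gives

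$$\mathcal A(\kappa,\lambda)+v\subset\mathcal A(\kappa-\kappa',\lambda+\lambda').\tag{3.7}$$

**Lemma 3.** *Fix $0<\kappa\le1$.*

*(a) If $\lambda>6\gamma+2\sqrt\kappa$, then w.h.p. $\|V\|\le2$ and $V\in\mathcal A(\kappa,\lambda)$.*

*(b) If $\lambda<8\gamma$, then $\sup_gP\{g-V\in\mathcal A(\kappa,\lambda)\}\to0$, where the supremum is over all deterministic functions $g$.*

*Proof.* Write $\nabla(s)=W(s+d)-W(s)$ and $e_t=t+\alpha-\epsilon a^\circ(t)$. By (3.6), $\Delta_{t,y}(V)=\Delta'_{t,y}+o_P(r)$, where

$$\begin{aligned}\Delta'_{t,y}={}&-\nabla\big(t-\beta+\epsilon b^\circ(t)\big)+\Big[\nabla(e_t)-\nabla\big(e_t+\epsilon(c^\circ(t)-y)\big)\Big]\\&+\nabla\big(t+1+\alpha-\epsilon y-\epsilon a^\circ(t+1)\big).\end{aligned}$$

On $\Omega_0$, the three terms are increments within the three intervals of $\mathcal S$ attached to $t$. Given $\mathcal F$, the variables $\Delta'_{t,y}$ are therefore centered normal and independent for distinct $t$, with

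$$\operatorname{Var}(\Delta'_{t,y}\mid\mathcal F)=2d+2\min\big(d,\ \epsilon|c^\circ(t)-y|\big).\tag{3.8}$$

(a) There are $\exp\{(1+o(1))u^2/2\}$ pairs $(t,y)$, and (3.8) is at most $4d\le8\delta/3$. Also $\max_t|c_t(V)|\le(1+o_P(1))u$. Hence $\|V\|\le2$ w.h.p.

By (3.5), w.h.p. every pair with $|y-c_t(V)|\le\kappa u$ satisfies $|y-c^\circ(t)|\le2\kappa u$. For pairs with the latter property, (3.8) is at most $(36\gamma^2+4\kappa)\delta$. The maximum of $|\Delta'_{t,y}|$ over them is thus at most $(6\gamma+2\sqrt\kappa+o_P(1))r$.

(b) All estimates below are uniform in $g$. If $|c_t(g)|>5u$ for some $t$, then $|c_t(g-V)|>3u$ whenever $\|V\|\le2$, and we are done. Otherwise let $y_t$ be the integer part of $c_t(g)-c^\circ(t)$. It is $\mathcal F$-measurable, and $|y_t|\le8u$ on $\Omega_0$. By (3.5), w.h.p. $|y_t-c_t(g-V)|\le\kappa u$ for all $t$.

Call $t$ *good* if $|c^\circ(t)-c_t(g)/2|\ge\sigma u/3+1$. At a good point,

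$$\epsilon|c^\circ(t)-y_t|\ge\epsilon\big(|2c^\circ(t)-c_t(g)|-1\big)\ge d,$$

so that (3.8), with $y=y_t$, equals $4d=72\gamma^2\delta$. By Lemma 2 with $\theta=1/3$, w.h.p. there are at least $\exp\{(4/9-o(1))u^2\}$ good points. The set of good points and the numbers $\Delta_{t,y_t}(g)$ are $\mathcal F$-measurable. Conditional independence now gives

$$\max_t|\Delta_{t,y_t}(g-V)|\ge(72\gamma^2\delta)^{1/2}(8/9)^{1/2}u-o_P(r)=(8\gamma-o_P(1))\,r .\qquad∎$$

The next lemma is the only place where the approximating process is required to be Gaussian. Its covering step is the standard proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991, Chapter 3).

**Lemma 4.** *Let $\mathcal B$ be the closed unit ball of a seminorm on a finite-dimensional space, and let $G$ be a Gaussian vector in that space. Let $\mathcal A\subset\varrho\mathcal B$ be a Borel set, and let $E$ be an event with $P(E)\ge p>0$ on which $G\in\mathcal A$. For each $\kappa>0$ there is a deterministic $g$ such that*

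$$P\big(E\cap\{g-G\in\mathcal A+\kappa\mathcal B\}\big)\ge p',$$

*where $p'>0$ depends only on $p,\varrho,\kappa$.*

*Proof.* Let $\mu=EG$, and let $K$ be the set of Proposition 2 for $G-\mu$. By part (i) of that proposition, there is $s=s(p)$ with $P(G\in\mathcal A+sK)\ge1-p/2$. Since $2\mu-G$ has the same law as $G$,

$$P\big(E\cap\{2\mu-G\in\mathcal A+sK\}\big)\ge p/2 .\tag{3.9}$$

Suppose that $v_1,\dots,v_N\in sK$ have mutual distances greater than $\kappa$ in the seminorm. Then the sets $(2\varrho/\kappa)v_i+\varrho\mathcal B$ are disjoint. By part (ii), $P(G-\mu\in\varrho\mathcal B)\ge P(G\in\varrho\mathcal B)\ge p$, and so each of these sets contains $G-\mu$ with probability at least $p\exp(-2\varrho^2s^2/\kappa^2)$. Hence $N\le p^{-1}\exp(2\varrho^2s^2/\kappa^2)$.

For a maximal such family, the sets $v_i+\kappa\mathcal B$ cover $sK$. By (3.9), one of the vectors $g=2\mu-v_i$ has the required property with probability at least $p/(2N)$. ∎

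*Proof of Theorem 1.* Suppose that the probability in the theorem is at least $2p>0$ along a subsequence. We use only the values of $G_n$ at the finitely many points that enter $\|\cdot\|$. Call this Gaussian vector $G$. By drawing $G$ from its conditional law given the sample, we may place it on the same space as $W$ without changing its joint law with the sample.

The hypothesis on $\eta$ says that $8\eta<2\gamma$. Choose $0<\kappa\le1/4$ with $8\eta+5\sqrt\kappa+3\kappa<2\gamma$, and put $\lambda=6\gamma+5\sqrt\kappa$. The functionals $\Delta_{t,y}$ vanish on constants, so Lemma 1 gives

$$\|\hat Q_n-V\|\to0\quad\text{in probability}.\tag{3.10}$$

By (3.10), Lemma 3(a) and $r=o(u)$, for large $n$ in the subsequence there is an event $E$ with $P(E)\ge p$ on which

- $\|V\|\le2$ and $V\in\mathcal A(4\kappa,\lambda)$;
- $v=G-V$ satisfies $|c_t(v)|\le\kappa u$ and $|\Delta_{t,y}(v)|\le(4\eta+\kappa)r$ for all $t,y$.

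Let $\mathcal B$ be the unit ball of $\|\cdot\|$. By (3.7), on $E$ the vector $G$ belongs to

$$\mathcal A=\mathcal A(3\kappa,\lambda+4\eta+\kappa)\cap3\mathcal B .$$

Lemma 4 provides a deterministic $g=g_n$ such that, with probability at least a fixed $p'>0$, $E$ occurs and $g-G\in\mathcal A+\kappa\mathcal B$. On that event, two more applications of (3.7) give

$$g-V=(g-G)+v\in\mathcal A(\kappa,\lambda+8\eta+3\kappa).$$

Since $\lambda+8\eta+3\kappa<8\gamma$, this contradicts Lemma 3(b). ∎

*Proof of Theorem 2.* By Lemma 1 it suffices to show that $r^{-1}\sup_I|V-Z|\to(4/27)^{1/4}$ in probability.

For the lower bound, take $s=0$ in (3.6). Up to $o_P(r)$, the variables $V(t)-Z(t)$, $t\in\mathcal T$, are conditionally independent and normal on $\Omega_0$, with variances

$$\epsilon\big(|a^\circ(t)|+|b^\circ(t)|\big)\ge\epsilon|Z^\circ(t)|.$$

By Lemma 2, w.h.p. at least $\exp\{(1-\theta^2-o(1))u^2/2\}$ of these variances exceed $\theta\delta$. Hence

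$$\sup_I|V-Z|\ge\big(\{\theta(1-\theta^2)\}^{1/2}-o_P(1)\big)r .$$

Letting $\theta\uparrow3^{-1/2}$ gives the constant $(4/27)^{1/4}$.

For the upper bound, (3.1) allows us to restrict $t$ to a grid of mesh $\epsilon=o(\delta)$, which has $O(e^{u^2/2})$ points. At a grid point $t$, delete from the Wiener integrals $a(t)$ and $b(t)$ the parts over the two intervals of radius $2\delta$ centered at $t-\beta$ and $t+\alpha$. Call the results $a'_t$ and $b'_t$. The deleted parts have variance $O(\delta)$, so they are uniformly $o_P(u)$. Also, w.h.p. all $|a'_t|$ and $|b'_t|$ are at most $2u$.

Put $z_t=|a'_t|+|b'_t|$. Conditioning, for each $t$ separately, on the noise outside the two intervals gives

$$V(t)-Z(t)=(\epsilon z_t)^{1/2}\xi_t+o_P(r),$$

where $\xi_t$ is standard normal and independent of $(a'_t,b'_t)$. (If $|a'_t|$ or $|b'_t|$ exceeds $2u$, take $\xi_t$ to be an auxiliary standard normal variable.)

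Now $z_t=\max_\pm|a'_t\pm b'_t|$, and $a'_t\pm b'_t$ are centered normal with variance at most 1. Thus $P(z_t^2+\xi_t^2>s)\le2e^{-s/2}$, and $\max_t(z_t^2+\xi_t^2)\le u^2+O_P(1)$. The inequality $z^2\xi^4\le\frac4{27}(z^2+\xi^2)^3$, together with $r=\epsilon^{1/2}u^{3/2}$, finishes the proof. ∎

*Proof of Theorem 3.* By the Cauchy–Schwarz inequality,

$$E\big|W(t+\alpha-\epsilon a(t))-W(t+\alpha)\big|^q\le\sum_{j\ge1}P\big(|a(t)|\ge j-1\big)^{1/2}\Big(E\sup_{|s|\le j\epsilon}|W(s)|^{2q}\Big)^{1/2}\le C_q\epsilon^{q/2}.$$

The other endpoint is treated in the same way, so

$$E|V(t)-Z(t)|^q\le C'_q\,\epsilon^{q/2}.\tag{3.11}$$

With Lemma 1, this proves the upper bound. We prove the lower bound in three steps.

*Step 1: an asymmetric limit law.* Define

$$\Xi_t(w)=\Big(c_t(w),\ \frac{w(t+\epsilon)-w(t)}{\sqrt\epsilon},\ \frac{w(t+1)-w(t+1-\epsilon)}{\sqrt\epsilon}\Big)\in\mathbb R^3 .$$

The law of $\Xi_t(V)$ does not depend on $t$, and $E|\Xi_t(V)|$ is bounded by (3.11). Consider the three Brownian motions

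$$y\mapsto\epsilon^{-1/2}\big[W(t-\beta+i+\epsilon y)-W(t-\beta+i)\big],\qquad i=0,1,2 .$$

On compact sets they are asymptotically independent of each other and of $(a(t),b(t),a(t+1),b(t+1))$, because all these objects are jointly Gaussian and the cross-covariances tend to zero.

The last two coordinates of $\Xi_t(V)$ share only the Brownian motion with $i=1$. In the limit they contain, with opposite signs, its increments over $[-a(t),1-a(t)]$ and $[b(t+1)-1,b(t+1)]$. Hence $\Xi_t(V)$ converges in law to the following distribution $\nu$. Its first coordinate $c$ is $N(0,\sigma^2)$. Given $c$, the other two are centered normal with variances 2 and covariance $-(1-|c-1|)_+$.

Let $\check\nu$ be the image of $\nu$ under $z\mapsto-z$. Then $\check\nu\ne\nu$, but the two laws have the same normal one-dimensional marginals.

For probability laws $\psi,\psi'$ on $\mathbb R^3$, let $\mathsf d(\psi,\psi')=E|\hat\psi(\xi)-\hat\psi'(\xi)|$, where hats denote characteristic functions and $\xi$ is standard normal in $\mathbb R^3$. This distance metrizes weak convergence. We claim that

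$$\eta_*=\inf_\psi\mathsf d(\psi*\check\nu,\nu)>0 .$$

Indeed, if $\psi_i*\check\nu\Rightarrow\nu$, then comparing the marginal characteristic functions shows that $\psi_i$ tends to the point mass at 0. This would give $\check\nu=\nu$.

*Step 2: separation from reflections.* For $s\in[0,5]$, let $\nu_s[w]$ be the empirical distribution of the vectors $\Xi_{t_0+5j+s}(w)$, $1\le j\le\ell$. Let $\|w\|_s$ be the average of their Euclidean norms. Then

$$\mathsf d(\nu_s[w],\nu_s[w'])\le\|w-w'\|_s .$$

Truncating $\epsilon a$ and $\epsilon b$ to $[-1,1]$ leaves $V$ unchanged on $I$ w.h.p., and makes the $\ell$ vectors i.i.d. The empirical characteristic functions then have variance at most $1/\ell$. Consequently $\mathsf d(\nu_s[V],\nu)\to0$ and $\mathsf d(\nu_s[g-V],\nu_s[g]*\check\nu)\to0$ in probability, uniformly in $s$ and in deterministic $g$. Thus

$$\sup_{s,g}P\big\{\mathsf d(\nu_s[g-V],\nu)\le\eta_*/2\big\}\to0.\tag{3.12}$$

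*Step 3: conclusion.* Put $\eta=\eta_*/48$. Suppose that along a subsequence

$$P\Big\{|I|^{-1}\int_I|\hat Q_n-G_n|\,dt\le\eta\epsilon^{1/2}\Big\}\ge4p>0 .$$

For large $n$, the average of $\|w\|_s$ over $s\in[0,5]$ is at most $5\epsilon^{-1/2}|I|^{-1}\int_I|w|\,dt$. By Markov's inequality and Fubini's theorem, there is a deterministic $s=s_n$ with $P\{\|\hat Q_n-G_n\|_s\le10\eta\}\ge2p$. Place the finitely many relevant values $G$ of $G_n$ on the same space as $W$, as before. Lemma 1 and (2.2) give

$$\|\hat Q_n-V\|_s\to0\quad\text{in probability}.\tag{3.13}$$

Since $E\|V\|_s$ is bounded, there are a constant $\varrho$ and, for large $n$ in the subsequence, an event $E$ with $P(E)\ge p$ on which

$$\|G-V\|_s\le11\eta,\qquad \mathsf d(\nu_s[V],\nu)\le\eta,\qquad \|G\|_s\le\varrho .$$

Apply Lemma 4 with $\kappa=\eta$ and $\mathcal A=\{w:\|w\|_s\le\varrho,\ \mathsf d(\nu_s[w],\nu)\le12\eta\}$. It gives a deterministic $g$ such that $\mathsf d(\nu_s[g-V],\nu)\le24\eta=\eta_*/2$ with probability at least a fixed $p'>0$. This contradicts (3.12). Since $m\le h\,dt/dx\le M$, the theorem holds with $\eta_1=\eta\,m|J|/M$. ∎

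*Remark 1.* Suppose that $G_n$ is not Gaussian, but is symmetric in law about a deterministic function $\mu$. Then the probability in Theorem 1 has upper limit at most $1/2$. Indeed, with $E$ and $\mathcal A$ as in that proof, the event $\{2\mu-G\in\mathcal A\}$ has probability at least $P(E)$. By (3.7) and Lemma 3(b), it meets $E$ with probability $o(1)$. The value $1/2$ is attained by multiplying $\hat Q_n$ by an independent random sign.

*Remark 2.* The Corollary concerns the approximation of the process. It does not say that the limit law of the maximal deviation fails when $(\log n)^5\ne o(k)$. For uniform $F$ in case (H), the coupling of Csörgő and Révész (1978) gives $\hat Q_n(x)=\tilde G_n(F_n(x))+O_P(k^{-1/2}\log n)$ with $\tilde G_n$ Gaussian. The random change of time $F_n$ hardly affects a supremum. Theorem 1 shows that it cannot be dispensed with in approximating the path.

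## IV. Hazard Rate Estimation

The assumptions on $f$ imply that $1-F$ is bounded away from zero on $J$. Let $\varphi=f/(1-F)$ be the hazard rate. Estimate it by $\varphi_n=f_n/(1-F_n)$, as Liu and Van Ryzin (1986) do in case (H), and put

$$P_n=\sqrt k\,(\varphi_n-\varphi)/\varphi .$$

Define the deterministic function $\mu_n=Q_n-\hat Q_n$ and the processes

$$R_n(x)=\sqrt{\frac kn}\,\frac{B_n(F(x))}{1-F(x)},\qquad G_n^1=G_n^0+\mu_n+R_n .$$

The process $G_n^1$ is Gaussian, since it is an affine function of $B_n$.

**Theorem 4.** *Under (2.1), Theorem 1 and the Corollary hold with $P_n$ in place of $\hat Q_n$, and $r_n^{-1}\sup_J|P_n-G_n^1|\to(4/27)^{1/4}$ in probability. Under (2.2), Theorem 3 holds with $P_n$ and $G_n^1$ in place of $\hat Q_n$ and $G_n^0$.*

*Proof.* We have the identity

$$P_n=\frac{1-F}{1-F_n}\,Q_n+\sqrt k\,\frac{F_n-F}{1-F_n}.$$

Here $\mu_n=O(h\sqrt k)$, so $Q_n=O_P(u+h\sqrt k)$. Also $F_n-F=O_P(n^{-1/2})$. By Proposition 1,

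$$P_n=\hat Q_n+\mu_n+R_n+O_P\big(un^{-1/2}+h^{3/2}+hu\delta\big)=\hat Q_n+\mu_n+R_n+O_P(\rho).$$

Thus $P_n-G_n^1=\hat Q_n-G_n^0+O_P(\rho)$. The assertions about $G_n^1$ follow from Theorems 2 and 3.

For the lower bounds, note that $R_n=O_P(h^{1/2})$. With $s=F(x)/h$,

$$R_n(x)=\frac{h\,(W(s)-\zeta s)}{1-hs}.$$

By (3.1), $R_n$ changes by $O_P(hr)=O_P(\rho)$ when $t$ changes by at most $\delta$. Hence (3.10), and under (2.2) also (3.13), remain true with $P_n-\mu_n$ in place of $\hat Q_n$. These two relations are the only properties of $\hat Q_n$ used in the lower bounds. Since $G_n-\mu_n$ is Gaussian whenever $G_n$ is, both proofs apply to $P_n$. The Corollary follows as before. ∎
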